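\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mf}[1]{\mathsf{#1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title[Sharp $L^p$ and R\'enyi estimates for underdamped Langevin dynamics]{Sharp $L^p$ and R\'enyi convergence estimates for underdamped Langevin dynamics under a Poincar\'e inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
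Consider the underdamped Langevin dynamics with friction $\gamma$ and potential $U$, where $e^{-U}$ has Poincar\'e constant $m$ and $\nabla^2U\ge-K\,\mathrm{Id}$. Fan, Li and Lu proved $L^2$ decay at a rate of order $m\gamma/(m+\gamma^2+K)$. Under the same hypotheses we prove a stronger, nonlinear estimate in every $L^p$, $1<p<\infty$, together with matching lower bounds. With $p'=p/(p-1)$, the worst-case time needed to reduce the R\'enyi divergence of order $p$ from $R\ge1$ to $\delta\le1/2$ is, up to universal constants,
\[
 \frac{\mf L}{\gamma}+\frac{\gamma^2+K}{m\gamma}\,(pR+p'\mf L),\qquad \mf L=\log\frac{2pR}{\delta}.
\]
For convex $U$ and optimized friction, the bound on the $\chi^2$ mixing time improves from $R/\sqrt m$ to $\sqrt{R\log R/m}$, and the $L^p$ decay rate, $p\ge2$, improves from $\sqrt m/p$ to $\sqrt{m/p}$. Both new orders are optimal. The proof replaces the shifted $L^2$ corrector by the time derivative of a Wasserstein Moreau envelope of the entropy.
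\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the speed at which the underdamped Langevin dynamics
\begin{equation}\label{eq:sde}
 \mathrm dX_t=V_t\ud t,\qquad
 \mathrm dV_t=-\nabla U(X_t)\ud t-\gamma V_t\ud t+\sqrt{2\gamma}\ud W_t
\end{equation}
approaches its equilibrium $\mu=\mu_x\otimes\kappa\propto e^{-H}$. Here $H(x,v)=U(x)+|v|^2/2$, $\mu_x\propto e^{-U}$, and $\kappa$ is the standard Gaussian measure on $\RR^d$. For $m>0$ and $K\ge0$, let $\mc U(m,K)$ be the class of all $U\in C^2(\RR^d)$, in any dimension $d$, such that $U\to\infty$ at infinity, $e^{-U}$ is integrable, and
\begin{align}
 \Var_{\mu_x}(h)&\le\frac1m\int|\nabla h|^2\ud\mu_x\qquad\text{for all }h\in H^1(\mu_x),\label{eq:poincare}\\
 \nabla^2U&\ge-K\,\mathrm{Id}.\label{eq:hessian}
\end{align}
These are exactly the hypotheses of \cite[Theorem~1]{FLL}.

Let $\mc P_t$ be the Markov semigroup of \eqref{eq:sde}. Its generator is
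\[
 \mc L=\mc L_a+\gamma\mc L_s,\qquad \mc L_a=v\cdot\nabla_x-\nabla U\cdot\nabla_v,\qquad \mc L_s=\Delta_v-v\cdot\nabla_v .
\]
We use the following standard facts; see \cite{GS,Pav}. The process does not explode and preserves $\mu$, so $\mc P_t$ contracts every norm $\|\cdot\|_p=\|\cdot\|_{L^p(\mu)}$. The adjoint $\mc P_t^*$ in $L^2(\mu)$, which evolves densities relative to $\mu$, is conjugate to $\mc P_t$ by the flip $v\mapsto-v$. Every estimate below therefore holds for both semigroups. We write
\[
 p'=\frac p{p-1},\qquad p^*=\max\{p,p'\},\qquad \mc R_p(f)=p'\log\|f\|_p ,
\]
so that $\mc R_p(f)$ is the R\'enyi divergence of order $p$ of a probability density $f$ with respect to $\mu$. The symbols $\gtrsim$ and $\asymp$ hide universal constants only.

Fan, Li and Lu \cite{FLL} showed that mean-zero functions decay in $L^2(\mu)$ at an explicit rate
\[
 \Lambda_{\mathrm{FLL}}\asymp\frac{m\gamma}{m+\gamma^2+K}.
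\]
For convex $U$ and $\gamma\asymp\sqrt m$ this has the optimal order $\sqrt m$. However, if $\mc R_2(f_0)=R$, then $\|f_0-1\|_2^2=e^R-1$, and their estimate only guarantees mixing after a time of order $R/\sqrt m$. For a typical cold start, $R$ is at least of order $d$.

Our main result shows that small powers of the norm relax to $1$ at a rate of the same order, provided $\gamma^2+K$ is small. It is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Let $U\in\mc U(m,K)$, $\gamma>0$ and $1<p<\infty$. Let $\ell\ge\max\{2,p'\}$ and $\theta\ge p^*/\ell$, and set
\begin{equation}\label{eq:rate}
 \Lambda_\ell:=\frac{m\gamma}{40m+8\ell(\gamma^2+K)}.
\end{equation}
Then, for every probability density $f_0\in L^p(\mu)$ and all $t\ge0$, the function $f(t)=\mc P_tf_0$ satisfies
\begin{equation}\label{eq:main}
 \|f(t)\|_p^\theta-1\le\bigl(\|f_0\|_p^\theta-1\bigr)\times
 \begin{cases}
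  \frac32\,e^{-2\Lambda_\ell t},&1<p\le2,\\[3pt]
  \frac{3p}2\,e^{-\Lambda_\ell t},&p>2.
 \end{cases}
\end{equation}
\end{theorem}

Let $\tmix(p,R,\delta)$ be the infimum of the times $t$ such that $\mc R_p(\mc P_tf_0)\le\delta$ for every $U\in\mc U(m,K)$ and every probability density with $\mc R_p(f_0)\le R$.

\begin{coro}[Optimal R\'enyi mixing time]\label{cor:mix}
Let $1<p<\infty$, $R\ge1$ and $0<\delta\le1/2$. Put $\mf L=\log(2pR/\delta)$ and $Q=pR+p'\mf L$. Then, for all $m,\gamma>0$ and $K\ge0$,
\begin{equation}\label{eq:mix}
 \tmix(p,R,\delta)\asymp\frac{\mf L}\gamma+\frac{\gamma^2+K}{m\gamma}\,Q ,
\end{equation}
and the upper bound holds with constant $80$. The right-hand side is smallest at $\gamma^2=K+m\mf L/Q$, where it equals $\frac2m\sqrt{Q(m\mf L+KQ)}$.
\end{coro}

\begin{coro}[Optimal $L^p$ rate]\label{cor:Lp}
There is a universal constant $C$ such that, for all $1<p<\infty$, $m,\gamma,t>0$ and $K\ge0$,
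\begin{equation}\label{eq:Lp}
 e^{-C\Lambda_{p^*}t}\le\sup_{U\in\mc U(m,K)}\ \sup_{\|f\|_p\le1}\Bigl\|\mc P_tf-\int f\ud\mu\Bigr\|_p\le\sqrt{3(p^*-1)}\;e^{-\Lambda_{p^*}t}.
\end{equation}
The rate $\Lambda_{p^*}$ is largest at $\gamma^2=K+5m/p^*$, where it equals $m/\bigl(16\sqrt{p^*(5m+p^*K)}\bigr)$.
\end{coro}

For convex $U$, fixed $\delta$, large $R$ and optimized friction, the orders compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
 & from \cite{FLL} & this paper (optimal)\\ \hline
 $\chi^2$ mixing time from $\mc R_2(f_0)\le R$ & $R/\sqrt m$ & $\sqrt{R\log R/m}$\\
 decay rate in $L^p$ & $\sqrt m/p^*$ (by interpolation) & $\sqrt{m/p^*}$
\end{tabular}
\end{center}
In both rows the best friction is much smaller than $\sqrt m$ when $R$ or $p^*$ is large. Negative curvature limits the gain: by \eqref{eq:mix}, the worst-case $\chi^2$ mixing time is $\gtrsim R\sqrt K/m$ at every friction.

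The choice $p=\ell=\theta=2$ in Theorem~\ref{thm:main} gives $\|\mc P_th\|_2\le\sqrt{3/2}\,e^{-\Lambda_2t}\|h\|_2$ for mean-zero $h$. Indeed, take $f_0=1+\eta h$ with $h$ bounded and $\eta$ small, and use density. Since $\Lambda_2\ge\Lambda_{\mathrm{FLL}}/16$, this special case is the theorem of \cite{FLL} up to numerical constants, which we have not tried to optimize. The improvement lies in the range of $\theta$ and $p$.

\subsection*{Related work}
The order of $\Lambda_{\mathrm{FLL}}$ was first obtained by Cao, Lu and Wang \cite{CLW}, using the space--time Poincar\'e inequalities of \cite{AAMN}. The proof in \cite{FLL} instead shifts the corrector of Dolbeault, Mouhot and Schmeiser \cite{DMS}. Decay in $L^p$ follows from such estimates by Riesz--Thorin interpolation, as in \cite[Lemma~7]{YWZ}. Lower bounds on $L^2$ relaxation times by test functions are given in \cite{EL}. For overdamped diffusions under a Poincar\'e inequality, $L^p$ decay is studied in \cite{CGR}, and a R\'enyi mixing time of order $R/m$ is proved in \cite{VW}.

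Bounds sublinear in $R$ are known under a logarithmic Sobolev inequality (LSI) for $\mu_x$. For convex potentials with an LSI and growth conditions, Lu \cite{Lu} proved entropy decay at the accelerated rate. In a similar setting, Li and Lu \cite{LL1} proved hypercontractivity, with R\'enyi mixing times logarithmic in $R$. In \cite{LL2} they obtain a kinetic evolution variational inequality, and entropy decay under semiconvexity and a compatible Talagrand inequality. The statement closest to ours is due to Lu and Luo \cite{LuLuo}. Assuming an LSI and \eqref{eq:hessian}, they obtain the mixing time $O(\sqrt{R\log R})$ for $p=2$, for \eqref{eq:sde} and for two piecewise deterministic samplers. For convex $U$, Corollary~\ref{cor:mix} gives their bound for \eqref{eq:sde} with the Poincar\'e constant in place of the LSI constant. It thus applies to every convex potential in our class, including those with exponential tails. To our knowledge, all earlier R\'enyi mixing bounds under \eqref{eq:poincare}--\eqref{eq:hessian} alone are linear in $R$.

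We borrow two tools from these works. The second variation of the Wasserstein distance in Step~1 of Lemma~\ref{lem:corrector} is a version of the computation in \cite{Lu}; see also \cite{LL2}. Controlled paths and the forward--backward interpolation in Lemma~\ref{lem:window} come from \cite{LL1}. We prove both in the form needed here. What we add is their combination with a Moreau envelope and a truncated entropy, which removes the need for an LSI, and the examples showing optimality.

\section{Hypocoercivity estimate \`a la Moreau--Yosida}\label{sec:method}

We first work with \emph{regular} potentials. By this we mean that $U$ is smooth, its derivatives of order at least two are bounded, $\liminf_{|x|\to\infty}U(x)/|x|^2>0$, the bound \eqref{eq:hessian} holds, and
\begin{equation}\label{eq:defect}
 \Var_{\mu_x}(h)\le\frac1m\int|\nabla h|^2\ud\mu_x+\varepsilon\|h\|_\infty^2,\qquad h\in C_b^1(\RR^d).
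\end{equation}
The defect $\varepsilon\ge0$ will allow us to approximate an arbitrary $U\in\mc U(m,K)$.

Let $\mc C$ be the set of smooth functions, on $\RR^d$ or $\RR^{2d}$, that have a positive infimum and are bounded together with all their derivatives. Let $\mc L_{\mathrm o}=\Delta_x-\nabla U\cdot\nabla_x$. For regular $U$, differentiating the stochastic flows in their starting points shows that $\mc P_t$, $\mc P_t^*$ and $e^{t\mc L_{\mathrm o}}$ preserve $\mc C$, with bounds locally uniform in $t$. Their Kolmogorov equations then hold classically. Together with the Gaussian tails of $\mu$, this justifies the differentiations and integrations by parts of smooth functions below.

Put $\nabla_v^*Y=-\dv_vY+v\cdot Y$. A \emph{controlled path} on $[0,T]$ is a classical solution of
\begin{equation}\label{eq:controlled}
 \partial_tg+\mc L_ag=\gamma\nabla_v^*(gb)
\end{equation}
such that each $g_t$ is a probability density with respect to $\mu$, $\inf g>0$, and $g$, the vector field $b$ and all their $(x,v)$-derivatives are bounded and continuous on $[0,T]\times\RR^{2d}$. We write
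\[
 q_t=\int g_t\ud\kappa,\qquad I(t)=\int|\nabla_v\log g_t|^2g_t\ud\mu,\qquad J(t)=\int|b_t|^2g_t\ud\mu,\qquad \mc S=\int_0^T(I+J)\ud t .
\]

For a probability density $g$ with respect to $\mu$ or $\mu_x$, let $\Ent(g)=\int g\log g$. For $\alpha>0$, the Moreau envelope of the entropy in the Wasserstein metric \cite{AGS,JKO} and its deficit are
\begin{equation}\label{eq:envelope}
 \mc G_\alpha(q):=\min_k\Bigl\{\Ent(k)+\frac\alpha2W_2^2(q\mu_x,k\mu_x)\Bigr\},\qquad
 \mc D_\alpha(q):=\Ent(q)-\mc G_\alpha(q)\ge0 .
\end{equation}
The minimum runs over probability densities $k$ with respect to $\mu_x$. It is attained, because the entropy has weakly compact sublevel sets and $W_2$ is weakly lower semicontinuous.

Our corrector is $\alpha^{-1}\frac{\mathrm d}{\mathrm dt}\mc G_\alpha(q_t)$. A formal expansion, not used in the proofs, explains its relation to \cite{FLL}. For $q=1+h$ with $h$ small,
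\[
 \alpha^{-1}\mc G_\alpha(q)\approx\tfrac12\langle h,(\alpha-\mc L_{\mathrm o})^{-1}h\rangle,\qquad
 \mc D_\alpha(q)\approx\tfrac12\langle h,(\alpha-\mc L_{\mathrm o})^{-1}(-\mc L_{\mathrm o})h\rangle .
\]
Thus $\alpha$ plays the role of their shift, and $\mc D_\alpha$ that of their macroscopic coercive term.

A Poincar\'e inequality does not allow $\mc D_\alpha$ to control the full entropy. We therefore use a \emph{truncated entropy}: for $\ell\ge2$,
\begin{equation}\label{eq:trunc}
 E_\ell(g):=\int\Psi_\ell(g),\qquad s\Psi_\ell''(s)=\min\{1,s^{-1/\ell}\},\qquad \Psi_\ell(1)=\Psi_\ell'(1)=0 .
\end{equation}
Roughly, $E_\ell$ replaces $\log g$ by $\min\{\log g,\ell\}$. We will see that $E_\ell\le(2+\ell\alpha/m)\mc D_\alpha$, and that the dynamics controls $\mc D_\alpha$ for $\alpha=\gamma^2+K$. Hence the Poincar\'e inequality is as effective as an LSI on the first $m/(\gamma^2+K)$ units of $\log g$. This is why a small friction helps far from equilibrium.

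\section{Proofs of Theorem~\ref{thm:main} and Corollaries~\ref{cor:mix} and~\ref{cor:Lp}}\label{sec:proof}

Throughout this section,
\begin{equation}\label{eq:param}
 \alpha=\gamma^2+K,\qquad T=\frac{2\pi}\gamma,\qquad\chi(t)=\sin^2\frac{\gamma t}2,\qquad
 c_\ell=\Bigl(1+\frac5\pi+\frac{2\ell\alpha}{\pi m}\Bigr)^{-1}<\frac12 .
\end{equation}

Two classical facts are needed. For the first, let $u_t(x)$ and $\Sigma_t(x)$ be the conditional mean and covariance of $v$ given $x$ under $g_t\mu$. Then
\begin{equation}\label{eq:gauss}
 \int|u|^2q\ud\mu_x\le\int\bigl(|u|^2+\tr\Sigma-d-\log\det\Sigma\bigr)q\ud\mu_x\le2\bigl(\Ent(g)-\Ent(q)\bigr)\le I .
\end{equation}
The middle inequality holds because Gaussian laws maximize differential entropy at fixed covariance. The last one is the Gaussian LSI \cite{BGL}, applied for each $x$.

The second fact is the Brenier--McCann theorem \cite[Theorems~2.12 and~4.8]{Vil}. Let $n>0$ and $\tilde n$ be Lebesgue probability densities on $\RR^d$ with finite second moments. The optimal transport from $n$ to $\tilde n$ is a map $\mc T=\nabla\varphi$ with $\varphi$ convex. The distributional Hessian $D^2\varphi$ is a positive semidefinite matrix-valued measure, and the density $M$ of its absolutely continuous part satisfies
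\begin{equation}\label{eq:MA}
 n(x)=\tilde n(\mc T(x))\det M(x)\qquad\text{for almost every }x .
\end{equation}

\subsection*{Bounds on the truncated entropy}

\begin{lemma}\label{lem:trunc}
Let $U$ be regular and $\ell\ge2$. Every probability density $g\in\mc C$ satisfies
\begin{equation}\label{eq:twosided}
 \ell\Bigl(1-\int g^{1-1/\ell}\Bigr)\le E_\ell(g)\le2\ell\Var(\sqrt g).
\end{equation}
Every probability density $q\in\mc C$ with respect to $\mu_x$ satisfies
\begin{equation}\label{eq:static}
 E_\ell(q)\le\Bigl(2+\frac{\ell\alpha}m\Bigr)\mc D_\alpha(q)+2\ell\varepsilon\|q\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $a=1/\ell\le1/2$ and $\Theta(s)=(1-a)s+a-s^{1-a}\ge0$. Then $\Theta(1)=\Theta'(1)=0$ and $\Theta''=a(1-a)s^{-1-a}$. Hence $\Psi_\ell\le\Theta/(a(1-a))$, with equality for $s\ge1$. For $s\le1$ we have $\Psi_\ell=s\log s-s+1$, and $s^{-a}\ge1-a\log s$ gives $\Theta\le a\Psi_\ell$. So $\Theta\le a\Psi_\ell$ everywhere, and integration gives the lower bound in \eqref{eq:twosided}.

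The weighted arithmetic--geometric mean inequality gives $2(1-a)\sqrt s\le s^{1-a}+1-2a$, which is the same as $\Theta(s)\le(1-a)(\sqrt s-1)^2$. With $y=\int\sqrt g\le1$, we obtain
\[
 E_\ell(g)\le\ell\int(\sqrt g-1)^2=2\ell(1-y)\le2\ell(1-y^2)=2\ell\Var(\sqrt g).
\]

For \eqref{eq:static}, let $k_s=e^{s\mc L_{\mathrm o}}q$ and $i(s)=\int|\nabla k_s|^2/k_s\ud\mu_x$. Set
\[
 \Delta=\int_0^{1/\alpha}i(s)\ud s=\Ent(q)-\Ent(k_{1/\alpha}).
\]
The measures $k_s\mu_x$ are transported by the bounded Lipschitz field $-\nabla\log k_s$, so $W_2^2(q\mu_x,k_{1/\alpha}\mu_x)\le\Delta/\alpha$. Taking $k=k_{1/\alpha}$ in \eqref{eq:envelope} gives $\mc D_\alpha(q)\ge\Delta/2$.

By \eqref{eq:trunc}, $-\frac{\mathrm d}{\mathrm ds}E_\ell(k_s)=\int\Psi_\ell''(k_s)|\nabla k_s|^2\ud\mu_x\le i(s)$. Using \eqref{eq:twosided} and \eqref{eq:defect}, we get for $0\le s\le1/\alpha$
\[
 E_\ell(q)\le\Delta+E_\ell(k_s)\le\Delta+\frac\ell{2m}\,i(s)+2\ell\varepsilon\|q\|_\infty .
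\]
The average of $i$ over this interval is $\alpha\Delta$, and \eqref{eq:static} follows.
\end{proof}

\subsection*{Bounds on the corrector}

\begin{lemma}\label{lem:corrector}
Let $U$ be regular and $\ell\ge2$. Every controlled path on $[0,T]$ satisfies
\begin{align}
 \int_0^T\chi(t)\,\mc D_\alpha(q_t)\ud t&\le\mc S,\label{eq:spacetime}\\
 E_\ell(g_T)&\le\frac{\gamma\mc S}{2c_\ell}+2\ell\varepsilon\sup g .\label{eq:endpoint}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: second variation.} Let $n_t$ be the Lebesgue density of $q_t\mu_x$, and let $\bar b_t(x)$ be the conditional mean of $b_t$ given $x$. Integrating \eqref{eq:controlled} against $1$ and $v$ gives
\begin{equation}\label{eq:moments}
 \partial_tn+\dv(nu)=0,\qquad
 \mf a:=\partial_tu+(u\cdot\nabla)u=-\frac{\dv(n\Sigma)}n-\nabla U+\gamma\bar b .
\end{equation}
The fields $u$ and $\Sigma$ and their $x$-derivatives are bounded. The fields $\dv(n\Sigma)/n$ and $\mf a$ are continuous and $O(1+|x|)$. The flow $\Phi_{t,s}$ of $u$ is therefore $C^2$ in $s$ and carries $n_t$ to $n_s$.

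Write $G(t)=\mc G_\alpha(q_t)$ and fix $t$. Let $k$ be a minimizer in \eqref{eq:envelope} for $q_t$, let $\mc T=\nabla\varphi$ be the optimal map from $q_t\mu_x$ to $k\mu_x$, and let $w=W_2(q_t\mu_x,k\mu_x)$. Define
\[
 G_t(s)=\Ent(k)+\frac\alpha2\int|\Phi_{t,s}(x)-\mc T(x)|^2n_t(x)\ud x,\qquad s\in[0,T].
\]
Then $G\le G_t$, with equality at $s=t$. The function $G_t$ is $C^2$. Since $\alpha w^2\le2\Ent(q_t)$, its first two derivatives are bounded uniformly in $s$ and $t$. At $s=t$, by \eqref{eq:gauss},
\begin{equation}\label{eq:derivs}
 \frac{|G_t'(t)|}\alpha=\Bigl|\int(x-\mc T)\cdot u\,n\Bigr|\le w\sqrt I,\qquad
 \frac{G_t''(t)}\alpha=\int|u|^2n+\int(x-\mc T)\cdot\mf a\,n .
\end{equation}

We estimate the three terms of $\mf a$ in turn. For a cutoff $0\le\eta\in C_c^\infty(\RR^d)$,
\[
 \int\mc T\cdot\dv(\eta n\Sigma)=-\int\eta n\,\Sigma:D^2\varphi\le-\int\eta\tr(\Sigma M)\,n,
\]
because $\Sigma$ and the singular part of $D^2\varphi$ are positive semidefinite. Let $\eta\uparrow1$ with $\|\nabla\eta\|_\infty\to0$. Since $\mc T\in L^2(n)$, dominated convergence applies on the left, and monotone convergence applies on the right. Thus
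\[
 -\int(x-\mc T)\cdot\dv(n\Sigma)\le\int\bigl(\tr\Sigma-\tr(\Sigma M)\bigr)n .
\]
Next, \eqref{eq:MA} reads $U(\mc T)-U=\log k(\mc T)-\log q+\log\det M$. All these terms are in $L^1(n)$, since $U$ grows quadratically and $k\mu_x$ has finite entropy and second moment. By \eqref{eq:hessian},
\[
 -\int(x-\mc T)\cdot\nabla U\,n\le\int\bigl(U(\mc T)-U\bigr)n+\frac K2w^2
 =\Ent(k)-\Ent(q)+\int n\log\det M+\frac K2w^2 .
\]
The last term of $\mf a$ contributes at most $\gamma w\sqrt J\le\gamma^2w^2/4+J$.

Applying $\log y\le y-1$ to the eigenvalues of $\Sigma^{1/2}M\Sigma^{1/2}$ gives $\log\det M-\tr(\Sigma M)\le-d-\log\det\Sigma$. The choice of $\alpha$ gives $\Ent(k)-\Ent(q)+Kw^2/2=-\mc D_\alpha(q)-\gamma^2w^2/2$. Adding the three estimates and using \eqref{eq:gauss}, we find
\begin{equation}\label{eq:second}
 \frac{G_t''(t)}\alpha\le I+J-\mc D_\alpha(q_t)-\frac{\gamma^2}4w^2 .
\end{equation}

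\emph{Step 2: proof of \eqref{eq:spacetime}.} By Step~1, $G=\min_tG_t$ is Lipschitz and semiconcave on $[0,T]$. Hence $G'$ has bounded variation, and the singular part of its derivative is nonpositive. At almost every $t$, the function $G$ is twice differentiable, with $G'(t)=G_t'(t)$ and $G''(t)\le G_t''(t)$. Since $|\chi'|=\gamma\sqrt{\chi(1-\chi)}$, we have $|\chi'|w\sqrt I\le\chi\gamma^2w^2/4+(1-\chi)I$. So \eqref{eq:derivs} and \eqref{eq:second} give
\[
 \alpha^{-1}(\chi G''+\chi'G')\le I+J-\chi\,\mc D_\alpha(q_t)\qquad\text{for almost every }t.
\]
As $\chi(0)=\chi(T)=0$, we have $0=\int\chi'G'\ud t+\int\chi\ud G'\le\int(\chi'G'+\chi G'')\ud t$. This proves \eqref{eq:spacetime}.

\emph{Step 3: proof of \eqref{eq:endpoint}.} The function $s\log s-s+1-\Psi_\ell(s)$ is convex. Jensen's inequality in $v$ and \eqref{eq:gauss} give
\[
 E_\ell(g_t)-E_\ell(q_t)\le\Ent(g_t)-\Ent(q_t)\le I(t)/2 .
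\]
By \eqref{eq:controlled} and $0\le s\Psi_\ell''(s)\le1$,
\[
 \frac{\mathrm d}{\mathrm dt}E_\ell(g_t)=\gamma\int g\Psi_\ell''(g)\,\nabla_vg\cdot b\ud\mu\le\frac\gamma2(I+J).
\]
Therefore $E_\ell(g_T)\le\gamma\mc S/2+I(t)/2+E_\ell(q_t)$ for every $t$. Average this against the probability density $\gamma\chi/\pi$ on $[0,T]$, and use \eqref{eq:static} and \eqref{eq:spacetime}. The result is
\[
 E_\ell(g_T)\le\frac{\gamma\mc S}2+\frac\gamma\pi\Bigl(\frac52+\frac{\ell\alpha}m\Bigr)\mc S+2\ell\varepsilon\sup g ,
\]
which is \eqref{eq:endpoint}.
\end{proof}

\subsection*{Contraction over one time window}

\begin{lemma}\label{lem:window}
Let $U\in\mc U(m,K)$, $1<r<\infty$ and $\hat r=\max\{1,r/2\}$. If $\ell\ge\max\{2,r'\}$ and $\theta\ge r^*/\ell$, then every nonnegative $f\in L^r(\mu)$ satisfies
\begin{equation}\label{eq:window}
 (1+c_\ell)\|\mc P_Tf\|_r^\theta\le\|f\|_r^\theta+c_\ell\|\mc P_Tf\|_{\hat r}^\theta .
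\end{equation}
\end{lemma}

\begin{proof}
We prove the equivalent statement for $\mc P_T^*$.

\emph{Step 1: regular potentials.} Let $U$ be regular and $f\in\mc C$. Set
\[
 f_t=\mc P_t^*f,\qquad\psi_t=\frac{\mc P_{T-t}(f_T^{r-1})}{\|f_T\|_r^r},\qquad g_t=f_t\psi_t .
\]
Then $\int g_t\ud\mu=1$, $g_T=f_T^r/\|f_T\|_r^r$, and $\sup g\le C_f:=(\sup f/\inf f)^r$. Moreover,
\[
 \partial_tg+\mc L_ag=\gamma(\psi\mc L_sf-f\mc L_s\psi)=\gamma\nabla_v^*\bigl(g\,\nabla_v\log(\psi/f)\bigr).
\]
So $g$ is a controlled path with $b=\nabla_v\log(\psi/f)$. By the parallelogram identity, $\gamma\mc S/2=A+B$, where
\[
 A=\gamma\int_0^T\!\!\int|\nabla_v\log\psi_t|^2g_t\ud\mu\ud t,\qquad
 B=\gamma\int_0^T\!\!\int|\nabla_v\log f_t|^2g_t\ud\mu\ud t .
\]
The chain rule gives
\[
 (\partial_t-\mc L^*)(f\log f)=-\gamma|\nabla_vf|^2/f,\qquad(\partial_t+\mc L)(\psi\log\psi)=\gamma|\nabla_v\psi|^2/\psi .
\]
Pair the first identity with $\psi$ and the second with $f$. This shows that, over $[0,T]$, $\int g_t\log f_t\ud\mu$ decreases by $B$ and $\int g_t\log\psi_t\ud\mu$ increases by $A$. Now consider
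\[
 \mc N(t)=\frac1{r'}\int g_t\log f_t\ud\mu-\frac1r\int g_t\log\psi_t\ud\mu=\frac1r\int g_t\log\frac{f_t^r}{g_t}\ud\mu .
\]
By Jensen's inequality $\mc N(t)\le\log\|f_t\|_r$, with equality at $t=T$. Hence
\begin{equation}\label{eq:action}
 \log\frac{\|f\|_r}{\|f_T\|_r}\ge\mc N(0)-\mc N(T)=\frac Ar+\frac B{r'}\ge\frac{\gamma\mc S}{2r^*}.
\end{equation}

Let $\vartheta=r^*/\ell$ and $\sigma=1-\hat r/r=\min\{1/2,1/r'\}$. Then $\sigma\ell\ge1$ and $\hat r/\sigma=r^*$. Jensen's inequality for the measure $g_T\mu$ gives
\[
 \int g_T^{1-1/\ell}\ud\mu\le\Bigl(\int g_T^{1-\sigma}\ud\mu\Bigr)^{1/(\sigma\ell)}=\frac{\|f_T\|_{\hat r}^\vartheta}{\|f_T\|_r^\vartheta}.
\]
Combining this with \eqref{eq:twosided}, \eqref{eq:endpoint} and \eqref{eq:action}, we obtain
\begin{equation}\label{eq:regwindow}
 1-\frac{\|f_T\|_{\hat r}^\vartheta}{\|f_T\|_r^\vartheta}\le\frac1{c_\ell}\log\frac{\|f\|_r^\vartheta}{\|f_T\|_r^\vartheta}+2\varepsilon C_f .
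\end{equation}

\emph{Step 2: approximation.} Let $U\in\mc U(m,K)$, so that $P=U+K|x|^2/2$ is convex. Let $P_j$ be the supremum of the tangent planes of $P$ at the points of the ball $B_{j+1}$. It is convex, globally Lipschitz, and equal to $P$ on $B_{j+1}$. Put
\[
 \widetilde P_j=P_j+M_j(|x|-j-1)_+^2,\qquad U_j=\widetilde P_j*\varrho_j-K|x|^2/2 .
\]
Here $M_j>K$ is so large that $\int_{B_{j+1}^c}e^{-\widetilde P_j+K|x|^2/2}\ud x\le1/j$. The mollifier $\varrho_j\ge0$ is even and compactly supported, and so narrow that $\|U_j-U\|_{C^1(B_j)}\le1/j$.

The potential $U_j$ is smooth, grows quadratically, satisfies \eqref{eq:hessian}, and has bounded derivatives of order at least two. Since $\widetilde P_j*\varrho_j\ge\widetilde P_j$, we have $\int_{B_j^c}e^{-U_j}\to0$. Hence $\mu_x^j\propto e^{-U_j}$ converges to $\mu_x$ in total variation, and $\mathrm d\mu_x^j/\mathrm d\mu_x\to1$ uniformly on $B_j$. Let $\eta_j=\min\{1,(j-|x|)_+\}$. Uniformly over $h\in C_b^1$ with $\|h\|_\infty\le1$, inequality \eqref{eq:poincare} gives
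\begin{align*}
 \Var_{\mu_x^j}(h)\le\Var_{\mu_x}(\eta_jh)+o(1)
 &\le\frac1m\Bigl(\|\nabla h\|_{L^2(B_j,\mu_x)}+\mu_x(B_{j-1}^c)^{1/2}\Bigr)^2+o(1)\\
 &\le\frac{1+o(1)}m\int|\nabla h|^2\ud\mu_x^j+o(1).
\end{align*}
So $U_j$ is regular, with constants $m_j\to m$ and $\varepsilon_j\to0$ in \eqref{eq:defect}.

Drive \eqref{eq:sde} for $U_j$ and for $U$ by the same Brownian motion, from the same point. The solution for $U$ does not explode, $\nabla U$ is locally Lipschitz, and $\nabla U_j\to\nabla U$ locally uniformly. By Gronwall's lemma the solutions converge almost surely. For $f\in\mc C$, the corresponding functions $f_T$ therefore converge pointwise and boundedly, and so all the norms in \eqref{eq:regwindow} converge. Thus \eqref{eq:regwindow} holds for $U$ with $\varepsilon=0$.

Using $\log y\le y-1$, we get \eqref{eq:window} for $\theta=\vartheta$. This says that $\|f_T\|_r^\vartheta$ is at most a convex combination of $\|f\|_r^\vartheta$ and $\|f_T\|_{\hat r}^\vartheta$. Applying the convex increasing function $y^{\theta/\vartheta}$ gives every $\theta\ge\vartheta$. Finally, $\mc C$ is dense in the nonnegative cone of $L^r(\mu)$.
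\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
Write $c=c_\ell$. From $\log(1+c)\ge(1/c+1/2)^{-1}$ and \eqref{eq:param},
\begin{equation}\label{eq:logc}
 \frac{\log(1+c)}T\ge\frac\gamma{3\pi+10+4\ell\alpha/m}\ge2\Lambda_\ell .
\end{equation}

Let $p\le2$. The function $z(t)=\|f(t)\|_p^\theta-1$ is nonnegative and nonincreasing. Since $\|f(t)\|_1=1$, Lemma~\ref{lem:window} gives $(1+c)z(t+T)\le z(t)$. Hence $z(t)\le(1+c)^{1-t/T}z(0)$, and \eqref{eq:main} follows from \eqref{eq:logc} and $c<1/2$.

For $p>2$ we use a dyadic chain of exponents, in the spirit of \cite{CGR}. Let $k=\lceil\log_2p\rceil-1$. Set $p_j=2^{-j}p$ for $0\le j<k$, $p_k=2$ and $p_{k+1}=1$. For $j\le k$ we have $p_j\ge2$, $p_j/2\le p_{j+1}$ and $\theta\ge p_j/\ell$. The functions $z_j(t)=\|f(t)\|_{p_j}^\theta-1$ satisfy $0=z_{k+1}\le z_k\le\dots\le z_0$, and Lemma~\ref{lem:window} gives
\[
 (1+c)z_j(t+T)\le z_j(t)+c\,z_{j+1}(t+T),\qquad0\le j\le k .
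\]
Let $z=\max_j2^jz_j$. Multiplying by $2^j$ and maximizing over $j$ yields $(1+c/2)z(t+T)\le z(t)$. Moreover $z_0\le z\le2^kz_0\le pz_0$, and $\log(1+c/2)\ge\frac12\log(1+c)$. Iterating as before proves \eqref{eq:main}. \qed

\subsection*{Slowly relaxing examples}
The lower bounds use two kinds of examples. The first is $U(x)=mx^2/2$ on $\RR$. The variable $z=(\sqrt m\,x,v)$ is standard Gaussian under $\mu$, and it evolves linearly with a drift matrix $\mf B$ of trace $-\gamma$. The largest singular value $\rho$ of $e^{t\mf B}$ thus satisfies $e^{-\gamma t/2}\le\rho\le1$. Choose unit vectors with $e^{t\mf B^{\mathsf T}}e_1=\rho e_2$. For a standard Gaussian variable $\Gamma$ and any function $F$ integrable against its law,
\begin{equation}\label{eq:mehler}
 \mc P_t\bigl[F(e_1\cdot z)\bigr]=\EE\,F\bigl(\rho\,e_2\cdot z+\sqrt{1-\rho^2}\,\Gamma\bigr).
\end{equation}
The second kind has exponential tails.

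\begin{lemma}\label{lem:slow}
Let $\lambda=m\gamma/(\gamma^2+K)$ and $C_0=2200$. For all $1<p<\infty$, $t>0$ and $0<\eta<1$, there are $U\in\mc U(m,K)$ and $h\ge0$ such that
\[
 \|h\|_p=1,\qquad\|h\|_1\le\eta,\qquad\|\mc P_th\|_p\ge e^{-C_0\lambda t/p^*}.
\]
\end{lemma}

\begin{proof}
Put $s=C_0\lambda t/p^*$. It suffices to treat $p\le2$. Indeed, let $p>2$ and let $k$ be given by the lemma for $p'$, $\mc P_t^*$ and a tolerance $\eta'$. Put $h=(\mc P_t^*k/\|\mc P_t^*k\|_{p'})^{p'-1}$. Then $\|h\|_p=1$ and $\|\mc P_th\|_p\ge\int h\,\mc P_t^*k\ud\mu\ge e^{-s}$. By Jensen's inequality $\|h\|_1\le(\eta'e^s)^{p'-1}$, which is at most $\eta$ for small $\eta'$.

So let $p\le2$, and suppose that the lemma fails. Then, for every $U\in\mc U(m,K)$,
\begin{equation}\label{eq:contra}
 \|\mc P_th\|_p\le e^{-s}\|h\|_p\qquad\text{whenever }h\ge0\text{ and }\|h\|_1\le\eta\|h\|_p .
\end{equation}
We compare this with Gaussian bounds of Carne--Varopoulos type \cite{Carne}, obtained from the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ}. Below, $Z=(X,V)$ is the stationary process. On $[0,\tau]$ it has the same law as its reversal $\widehat Z_u=(X_{\tau-u},-V_{\tau-u})$.

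\emph{Step 1: a criterion.} Suppose that there are potentials $U_N\in\mc U(m,K)$, functions $\xi_N$ on their phase spaces, and constants $\beta,D>0$ and $a_0$, with the following properties.
\begin{enumerate}
\item[(a)] $\xi_N(Z_0)$ converges in law to a variable $\xi$ with $\PP(\xi>r)>e^{-\beta r-a_0}$ for all large $r$.
\item[(b)] $\limsup_N\EE\exp\bigl(\sigma(\xi_N(Z_\tau)-\xi_N(Z_0))\bigr)\le e^{D\sigma^2\tau}$ for all $\sigma,\tau>0$.
\end{enumerate}
We claim that \eqref{eq:contra} then forces
\begin{equation}\label{eq:criterion}
 s\le4D\beta^2t/p' .
\end{equation}

Fix $r_0$ with $\PP(\xi\ge r_0)<(\eta/2)^{p'}$. For large $r$, put $a=\beta r+a_0$ and $\tau=t\lceil a/(p's)\rceil$. For all large $N$, the set $\Omega=\{\xi_N>r\}$ has $\mu(\Omega)\ge e^{-a}$, and $\mu(\xi_N\ge r_0)\le(\eta/2)^{p'}$. The density $f=\mathbf 1_\Omega/\mu(\Omega)$ has $\|f\|_p\le e^{a/p'}$. By \eqref{eq:contra}, each application of $\mc P_t$ reduces its norm by a factor $e^{-s}$ as long as that norm exceeds $1/\eta$. Hence $\|\mc P_\tau f\|_p\le1/\eta$. H\"older's inequality gives $\int_{\{\xi_N\ge r_0\}}\mc P_\tau f\ud\mu\le1/2$, and so
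\[
 \PP\bigl(\xi_N(Z_0)<r_0,\ \xi_N(Z_\tau)>r\bigr)\ge\tfrac12\mu(\Omega)\ge\tfrac12e^{-a}.
\]
By (b) and Chernoff's bound, the upper limit in $N$ of the left-hand side is at most $e^{-(r-r_0)^2/(4D\tau)}$. Thus $(r-r_0)^2\le4D\tau(a+\log2)$. Dividing by $r^2$ and letting $r\to\infty$ proves \eqref{eq:criterion}.

\emph{Step 2: slow position.} Let $\beta_0=\sqrt{32m}$ and $e^{-U_0(x)}=\frac{\beta_0}4\cosh^{-2}(\beta_0x/2)$ on $\RR$. The potential $U_0$ is convex. This logistic law has tail $(1+e^{\beta_0r})^{-1}$ and Cheeger constant $\beta_0/2$, so by Cheeger's inequality its spectral gap is at least $\beta_0^2/16=2m$. Take $U_N=U_0$ and $\xi_N=x$. Then (a) holds with $\beta=\beta_0$.

The path functional
\[
 \mc M[Z]=V_\tau-V_0+\int_0^\tau U_0'(X_u)\ud u+\gamma(X_\tau-X_0)=\sqrt{2\gamma}\,W_\tau
\]
satisfies $\mc M[Z]-\mc M[\widehat Z]=2\gamma(X_\tau-X_0)$. By the Cauchy--Schwarz inequality, (b) holds with $D=1/\gamma$. So \eqref{eq:criterion} gives
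\begin{equation}\label{eq:s1}
 \gamma^2s\le128\,m\gamma t/p' .
\end{equation}

\emph{Step 3: a high-dimensional potential.} Let $K>0$. Let $\phi$ be the convolution of $r_+^2/2$ with an even mollifier supported in $[-1,1]$. Then $\phi\ge0$, $\phi'\ge0$, $0\le\phi''\le1$, and $\phi(r)-r^2/2$ is constant for $r\ge1$. For $x\in\RR$ and $y,z\in\RR^N$, put $\omega^2=m+K$ and
\begin{gather*}
 Y_N(z)=\frac{|z|^2-N}{\sqrt{2N}},\qquad S_N(x,z)=\frac{|z|^2}2+\phi\bigl(Y_N(z)+\sqrt Kx\bigr),\qquad
 \zeta_N(x)=\int\frac{e^{-S_N(x,z)}}{(2\pi)^{N/2}}\ud z,\\
 U_N(x,y)=U_0(x)+S_N(x,\omega y)+\log\zeta_N(x).
\end{gather*}
The $x$-marginal of $e^{-U_N}$ is proportional to $e^{-U_0}$. We check that $U_N\in\mc U(m,K)$.

The function $S_N$ is jointly convex, and
\[
 (\log\zeta_N)''=K\bigl(\Var(\phi'\mid x)-\EE[\phi''\mid x]\bigr)\ge-K .
\]
This gives \eqref{eq:hessian}. By Pr\'ekopa's theorem $\log\zeta_N$ is concave, so also $\Var(\phi'\mid x)\le1$.

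The conditional law of $y$ given $x$ is $\omega^2$-strongly log-concave, and hence has spectral gap at least $\omega^2$ \cite{BGL}. For a test function $h$, the conditional mean $\bar h(x)=\EE[h\mid x]$ has derivative $\EE[\partial_xh\mid x]-\sqrt K\Cov(h,\phi'\mid x)$. The usual two-scale decomposition of the variance gives
\[
 \Var(h)\le\frac{\EE|\nabla_yh|^2}{\omega^2}+\frac{\EE|\bar h'|^2}{2m}
 \le\frac{\EE|\partial_xh|^2}m+\frac{m+K}{m\omega^2}\,\EE|\nabla_yh|^2 ,
\]
which is \eqref{eq:poincare}.

Finally, $S_N(x,z)-S_N(x,0)$ is at least $|z|^2/2$. For $|z|\le(1+|x|)^{-1}$ it is bounded above uniformly in $x$. Restricting the integral defining $\zeta_N$ to this ball gives
\[
 U_N(x,y)\ge U_0(x)+\omega^2|y|^2/2-N\log(1+|x|)-\mathrm{const},
\]
and the right-hand side tends to infinity at infinity.

\emph{Step 4: slow energy.} Let $H=U_N+|v|^2/2$, with $v\in\RR^{N+1}$, and take $\xi_N=(N-H)/\sqrt N$. Fix $x$. By the central limit theorem, $\zeta_N(x)$ has a positive limit, and the conditional law of $Y_N(\omega y)$ converges to the law $\pi_x$ with density proportional to $\exp(-r^2/2-\phi(r+\sqrt Kx))$. Hence $\xi_N(Z_0)$ converges in law to $\xi=-(Y+\Gamma)/\sqrt2$. Here $X$ has density $e^{-U_0}$, $Y$ has conditional law $\pi_X$, and $\Gamma$ is an independent standard Gaussian variable.

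Under $\pi_x$, the variable $Y+\sqrt Kx/2$ has a log-concave density that is proportional to $e^{-r^2}$ on $r\ge1-\sqrt Kx/2$. It therefore converges to a centered Gaussian variable as $x\to\infty$. For large $r$ it follows that $\PP(\xi>r)\ge\frac13\PP(X\ge r\sqrt{8/K})$. So (a) holds with $\beta^2=8\beta_0^2/K=256m/K$.

By It\^o's formula,
\[
 \mc M[Z]:=H(Z_\tau)-H(Z_0)-\gamma\int_0^\tau(N+1-|V_u|^2)\ud u=\sqrt{2\gamma}\int_0^\tau V_u\cdot\mathrm dW_u ,
\]
and $\mc M[Z]-\mc M[\widehat Z]=2(H(Z_\tau)-H(Z_0))$. Every continuous martingale $M$ started at zero satisfies $\EE e^{M_\tau}\le(\EE e^{2\langle M\rangle_\tau})^{1/2}$. With Jensen's inequality in time and stationarity, this gives
\[
 \EE e^{\pm\sigma\mc M[Z]/\sqrt N}\le\bigl(\EE e^{4\sigma^2\gamma\tau|V_0|^2/N}\bigr)^{1/2}\longrightarrow e^{2\gamma\sigma^2\tau}\qquad(N\to\infty).
\]
By the Cauchy--Schwarz inequality, (b) holds with $D=2\gamma$. So \eqref{eq:criterion} gives
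\begin{equation}\label{eq:s2}
 Ks\le2048\,m\gamma t/p' ,
\end{equation}
which is also true for $K=0$. Adding \eqref{eq:s1} and \eqref{eq:s2} gives $s\le2176\,\lambda t/p'$. This contradicts the choice of $s$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:mix}}
For the upper bound, take $\ell=2p'+pR/\mf L$ and $\theta=p^*/\ell$ in Theorem~\ref{thm:main}. Then $\|f\|_p^\theta=e^{a\mc R_p(f)}$ with $a=p^*/(p'\ell)\le p/\ell$, so that $aR\le\mf L$. We have $e^{aR}-1\le aRe^{\mf L}$ and $e^{a\mc R_p}-1\ge a\mc R_p$. Hence \eqref{eq:main} gives
\[
 \mc R_p(f(t))\le2pR\,e^{\mf L-\Lambda_\ell t}=\delta\,e^{2\mf L-\Lambda_\ell t}.
\]
With $\lambda$ as in Lemma~\ref{lem:slow}, it follows that
\[
 \tmix\le\frac{2\mf L}{\Lambda_\ell}=\frac{80\mf L}\gamma+\frac{16(pR+2p'\mf L)}\lambda\le80\Bigl(\frac{\mf L}\gamma+\frac Q\lambda\Bigr).
\]

For the lower bound, let $t>\tmix$. We show that $\gamma t\gtrsim\mf L$ and $\lambda t\gtrsim Q$.

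In \eqref{eq:mehler}, first take $F(y)=e^{\sigma y-\sigma^2/2}$ with $p\sigma^2/2=R$. The divergence goes from $R$ to $\rho^2R$, so $\gamma t\ge\log(R/\delta)\ge\log2$. Next take $F=2\cdot\mathbf 1_{(0,\infty)}$, whose divergence is $\log2\le R$. Then $f(t)\ge2\PP(\Gamma>-2)>1.9$ on the set $\{e_2\cdot z\ge2/\rho\}$. This set has measure at least $e^{-C/\rho^2}$ for a universal $C$. Thus
\[
 \tfrac12\ge\mc R_p(f(t))\ge\log\|f(t)\|_p\ge\log1.9-\frac C{p\rho^2}.
\]
Since $\log1.9>0.6$, we get $\gamma t\ge\log p-\log(10C)$. Together, the two bounds give $\gamma t\gtrsim\mf L$.

Now fix $\sigma>0$ with $\sigma^p<e^{(p-1)R}-1$. Take $U$ and $h$ from Lemma~\ref{lem:slow} with $\eta<1/\sigma$, and let $f_0=1-\sigma\|h\|_1+\sigma h$. For each $\epsilon>0$ there is $C_{p,\epsilon}$ such that $(1+y)^p\le1+(1+\epsilon)y^p+C_{p,\epsilon}\,y$ for all $y\ge0$. Hence $\mc R_p(f_0)\le R$ when $\eta$ is small. By superadditivity of $y^p$,
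\[
 e^{(p-1)\delta}\ge\|f(t)\|_p^p\ge(1-\sigma\eta)^p+\sigma^pe^{-C_0p\lambda t/p^*}.
\]
Let $\eta\to0$ and then $\sigma^p\uparrow e^{(p-1)R}-1$. We have $p/p^*\le2/p'$, and the derivative of $\log(e^y-1)$ is at least $\max\{1,1/y\}$. Therefore
\[
 2C_0\lambda t\ge p'\log\frac{e^{(p-1)R}-1}{e^{(p-1)\delta}-1}\ge\max\Bigl\{\frac{pR}2,\ p'\log\frac R\delta\Bigr\}.
\]
Since $p'\log p\le p$, we have $p'\mf L\le2p'\log(R/\delta)+pR$. So $\lambda t\gtrsim Q$, which completes the proof of \eqref{eq:mix}. Its right-hand side is $(\mf L+KQ/m)/\gamma+\gamma Q/m$, and minimizing in $\gamma$ gives the last assertion. \qed

\subsection*{Proof of Corollary~\ref{cor:Lp}}
By duality we may assume $p\le2$. We use the convexity inequality of Ricard and Xu \cite{RX}: on a probability space, for $1<p\le2$,
\[
 (p-1)\Bigl\|h-\int h\ud\mu\Bigr\|_p^2\le\|h\|_p^2-\Bigl(\int h\ud\mu\Bigr)^2 .
\]
Let $h\ge0$. Apply this inequality to $\mc P_th$, and then Theorem~\ref{thm:main} with $\ell=p'$ and $\theta=2$. By homogeneity,
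\[
 (p-1)\Bigl\|\mc P_th-\int h\ud\mu\Bigr\|_p^2\le\frac32e^{-2\Lambda_{p'}t}\|h\|_p^2 .
\]
For general $f$, use this for $f_+$ and $f_-$. Since $\|f_+\|_p+\|f_-\|_p\le\sqrt2\,\|f\|_p$ and $1/(p-1)=p'-1$, the upper bound in \eqref{eq:Lp} follows.

By \eqref{eq:mehler} with $F(y)=y$, the supremum in \eqref{eq:Lp} is at least $e^{-\gamma t/2}$. By Lemma~\ref{lem:slow} with $\eta\to0$, it is at least $e^{-C_0\lambda t/p^*}$. Since $1/\Lambda_{p^*}=40/\gamma+8p^*/\lambda$, we have $\min\{\gamma,\lambda/p^*\}\le48\Lambda_{p^*}$. This proves the lower bound. Finally, $m/\Lambda_{p^*}=(40m+8p^*K)/\gamma+8p^*\gamma$ is smallest at $\gamma^2=K+5m/p^*$, which gives the stated rate. \qed

\begin{thebibliography}{99}

\bibitem{AAMN} D.~Albritton, S.~Armstrong, J.-C.~Mourrat and M.~Novack, \emph{Variational methods for the kinetic Fokker--Planck equation}, Anal. PDE \textbf{17} (2024), 1953--2010.

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.

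\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and geometry of Markov diffusion operators}, Springer, 2014.

\bibitem{CLW} Y.~Cao, J.~Lu and L.~Wang, \emph{On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics}, Arch. Ration. Mech. Anal. \textbf{247} (2023), article 90.

\bibitem{Carne} T.~K.~Carne, \emph{A transmutation formula for Markov chains}, Bull. Sci. Math. \textbf{109} (1985), 399--405.

\bibitem{CGR} P.~Cattiaux, A.~Guillin and C.~Roberto, \emph{Poincar\'e inequality and the $L^p$ convergence of semi-groups}, Electron. Commun. Probab. \textbf{15} (2010), 270--280.

\bibitem{DMS} J.~Dolbeault, C.~Mouhot and C.~Schmeiser, \emph{Hypocoercivity for linear kinetic equations conserving mass}, Trans. Amer. Math. Soc. \textbf{367} (2015), 3807--3828.

\bibitem{EL} A.~Eberle and F.~L\"orler, \emph{Relaxation times of non-reversible Markov processes}, arXiv:2607.10801.

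\bibitem{FLL} Z.~Fan, B.~Li and J.~Lu, \emph{Sharp hypocoercive convergence estimates for underdamped Langevin dynamics via the modified $L^2$ method}, arXiv:2604.10068.

\bibitem{GS} M.~Grothaus and P.~Stilgenbauer, \emph{Hilbert space hypocoercivity for the Langevin dynamics revisited}, Methods Funct. Anal. Topology \textbf{22} (2016), 152--168.

\bibitem{JKO} R.~Jordan, D.~Kinderlehrer and F.~Otto, \emph{The variational formulation of the Fokker--Planck equation}, SIAM J. Math. Anal. \textbf{29} (1998), 1--17.

\bibitem{LL1} B.~Li and J.~Lu, \emph{Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics}, arXiv:2605.25083.

\bibitem{LL2} B.~Li and J.~Lu, \emph{Space-time HWI inequalities and the Wasserstein current for kinetic equations}, arXiv:2611.04831.

\bibitem{Lu} J.~Lu, \emph{A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics}, arXiv:2605.01933.

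\bibitem{LuLuo} J.~Lu and Y.~Luo, \emph{R\'enyi mixing bounds for kinetic samplers via $L^2$ hypocoercivity}, arXiv:2611.03921.

\bibitem{LZ} T.~J.~Lyons and W.~Zheng, \emph{A crossing estimate for the canonical process on a Dirichlet space and a tightness result}, Ast\'erisque \textbf{157--158} (1988), 249--271.

\bibitem{Pav} G.~A.~Pavliotis, \emph{Stochastic processes and applications}, Springer, 2014.

\bibitem{RX} \'E.~Ricard and Q.~Xu, \emph{A noncommutative martingale convexity inequality}, Ann. Probab. \textbf{44} (2016), 867--882.

\bibitem{VW} S.~Vempala and A.~Wibisono, \emph{Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices}, Adv. Neural Inf. Process. Syst. \textbf{32} (2019).

\bibitem{Vil} C.~Villani, \emph{Topics in optimal transportation}, American Mathematical Society, 2003.

\bibitem{YWZ} X.~Ye, Y.~Wang and Z.~Zhang, \emph{Asymptotic variance and quantitative central limit theorem for underdamped Langevin dynamics on Riemannian manifolds}, arXiv:2611.40263.

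\end{thebibliography}

\end{document}
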